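# Dimension-Free Maximum Entropy Sampling from Unknown Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner may buy $T$ data points, one at a time, from $K$ sources whose distributions it does not know. How close can it come to the data set it would have assembled with full knowledge of the sources? We measure a data set by its information gain $\log\det(I+\sigma^{-2}\sum xx^\top)$, the objective of maximum entropy sampling and Bayesian D-optimal design. When the dimension is as large as the budget, existing guarantees lose a constant fraction of the optimum. We show that this loss is avoidable. For every fixed noise level $\sigma$, the minimax regret over all dimensions is $\Theta(T/\log(2+T/K))$, and a polynomial-time algorithm attains it. The algorithm is a conditional gradient method that forecasts what a point will be worth once the whole budget has been spent.

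## 1 Introduction

A data budget must often be divided among several sources before their distributions are known. Bubeck, Ernst and Garivier [BEG13] formalized this problem for discrete items. They proved $\tilde O(\sqrt{KT})$ regret when no two sources share an item of interest, and identified overlap as the case their analysis does not reach. For vector data, overlap is the rule, since two points are partly redundant unless they are orthogonal.

The standard objective that accounts for such redundancy is information gain [SW87, KSG08]. Two kinds of guarantee are available for it. In dimension $d$ the objective is at most $d\log(1+T/(\sigma^2d))$, so regret is sublinear when $d=o(T)$. In any dimension the objective is submodular, so greedy selection from known sources collects a $1-1/e$ fraction of the optimum. We ask whether sublinear regret is possible with no restriction on the dimension. We have not found the question posed in this exact form, and we know of no earlier $o(T)$ bound, even for two sources.

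There are two difficulties:

- A source must be judged by what it adds to the *final* data set. The learner has to predict this from a much smaller sample, long before any covariance matrix can be estimated.
- That sample was collected adaptively, and the prediction greatly amplifies any bias in it.

### 1.1 Informal statement of contributions

**Theorem 1.1 (Main Theorem, informal).** *Fix $\sigma>0$. For all $K\ge2$ and $T\ge1$, the minimax regret against the best adaptive policy that knows the sources is*
$$\Theta\!\left(\frac{T}{\log(2+T/K)}\right).$$
*The upper bound holds in every dimension and is attained by a polynomial-time algorithm that uses only inner products.*

In particular, the average regret can be made to vanish exactly when $K=o(T)$. The proof has two main ingredients.

**Dimension-free extrapolation:** We predict marginal information gain at a larger sample size in two steps. Under heavy regularization, the gain is nearly a polynomial in the weight given to each sampled point. A rational approximation then removes the extra regularization.

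**Decoupling:** One point has bounded total influence on all later marginal gains. After the gains are replaced by noisy bits, the data are therefore sandwiched between two nearly equal Poisson processes, even conditionally on all of the learner's decisions.

We also show that every policy that ignores $T$, including greedy selection, has linear regret. Our constants are very large, and we make no claim of practicality.

### 1.2 Related work

**Discovery & Unseen Species:** Besides [BEG13], the closest work is that of Raghunathan, Valiant and Zou [RVZ17]. They extend the extrapolation of [OSW16] to several populations and ask how to allocate a budget among them. These estimators work item by item, on counts. Kong and Valiant [KV17] estimate a covariance spectrum from few samples, in a model with independent latent coordinates. We assume only that the points are bounded. Our lower bound uses moment matching as in Wu and Yang [WY19].

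**Submodular Maximization:** Offline, online and adaptive greedy methods carry the factor $1-1/e$ [KSG08, SG08, GK11]. Dughmi, Roughgarden and Yan [DRY11] showed that Poisson rounding makes matroid rank functions concave. Lemma 3.1 is the analogue for log-determinants.

**Concave Objectives over Mixtures:** Hazan, Kakade, Singh and Van Soest [HKSV19] maximize a concave functional of a mixture by passing its gradient, as a reward, to a black-box optimizer. We use this conditional gradient scheme with step size $1/t$ and a regret minimizer as the optimizer, as in [BP17, WJ22]. Those analyses assume that the gradient can be computed or accurately estimated, which is the main obstacle here.

**Bias & Adaptivity:** Our first extrapolation step is a generalized jackknife [JH20]. The second uses the rational Chebyshev functions studied in [BEZ94]. Neel and Roth [NR18] use differential privacy to control the bias of adaptively gathered data. Our sensitivity bound is related to the analysis of private set cover [GLM+10], and the sandwich is a case of the comparison principle in [GK97].

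## 2 Preliminaries

Throughout, $\sigma>0$ is fixed. The constants $c,C>0$, and those hidden in asymptotic notation, depend only on $\sigma$.

**Sources and policies:** The sources are distributions $P_1,\dots,P_K$ on the unit ball of $\mathbb R^d$. A policy repeatedly selects a source, based on the past, and receives an independent draw from it. After $T$ draws it holds a multiset $S_T$. Its *allocation* $n_T\in\mathbb Z_+^K$ counts how often each source was selected.

**Poisson processes:** For a finite measure $\nu$, write $\mathrm{Poi}(\nu)$ for the Poisson process with intensity $\nu$, and $\mathbb E_\nu$ for expectation over $\eta\sim\mathrm{Poi}(\nu)$. Write $\eta+y$ for $\eta$ with the point $y$ added. We use four standard facts [LP17, Chapters 4, 12, 19 and 20].

- **(P1)** For $f\ge0$, $\ \mathbb E_\nu\sum_{y\in\eta}f(y,\eta)=\int\mathbb E_\nu f(y,\eta+y)\,\nu(dy)$.
- **(P2)** If $f$ has bounded increments, then $\frac{d}{d\theta}\mathbb E_{\nu+\theta\nu'}f=\int\mathbb E_{\nu+\theta\nu'}[f(\eta+y)-f(\eta)]\,\nu'(dy)$.
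- **(P3)** For bounded $f_1,\dots,f_p$, $\ \mathbb E_\nu\prod_i\int f_i\,d(\eta-\nu)=\sum_\pi\prod_{B\in\pi}\int\prod_{i\in B}f_i\,d\nu$. The sum is over partitions of $[p]$ without singletons.
- **(P4)** Square-integrable increasing functions of $\eta$ have nonnegative covariance.

**Bandit oracle:** In round $t$ the oracle draws $I_t\in[K]$ from a distribution determined by the past arms and bits, and then receives a bit. Suppose the bit for arm $i$ would have conditional mean $\mu_{t,i}$, an arbitrary function of the past arms and bits. The INF algorithm [AB10; BC12, Chapter 5] runs in polynomial time and guarantees, for each $i$,
$$\mathbb E\sum_{t=1}^T(\mu_{t,i}-\mu_{t,I_t})\le C\sqrt{KT}.\tag{2.1}$$

## 3 The Objective: Information Gain

For a finite multiset $S$, let $A(S)=\sum_{y\in S}yy^\top$ and
$$F(S)=\log\det\big(I+\sigma^{-2}A(S)\big).$$
The *regret* of a policy is $\mathrm{OPT}-\mathbb EF(S_T)$. Here $\mathrm{OPT}$ is the supremum of $\mathbb EF(S_T)$ over adaptive policies that know the sources.

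For a weight $u>0$ and a regularizer $\lambda>0$, define
$$h_{u,\lambda}(x;S)=\log\big(1+x^\top(\lambda I+uA(S))^{-1}x\big).$$
This is a decreasing function of $S$. The marginal gain of a point is
$$F(S+x)-F(S)=h_{1,\sigma^2}(x;S)\in[0,\log(1+\sigma^{-2})].$$

### 3.1 Examples

Let $\theta\sim N(0,I)$, and let each $x\in S$ carry the label $\langle\theta,x\rangle$ plus independent $N(0,\sigma^2)$ noise. Then $F(S)/2$ is the mutual information between $\theta$ and the labels. Up to an additive constant, it is also the entropy of the labels.

If all points are standard basis vectors, then $F(S)=\sum_e\log(1+\sigma^{-2}N_e)$, where $N_e$ is the multiplicity of $e$. For such instances we use
$$\varphi(z)=\mathbb E\log\big(1+\sigma^{-2}\mathrm{Poi}(z)\big).$$
By (P2), $\varphi'>0$, $\varphi''<0$, and $\varphi'(z)\to0$ as $z\to\infty$. By Jensen's inequality, $\varphi(z)\le\log(1+z/\sigma^2)\le\sqrt z/\sigma$.

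### 3.2 Landscape of the objective

For $w\in\mathbb R_+^K$, let $\Lambda_w=\sum_iw_iP_i$ and $\Phi(w)=\mathbb E_{\Lambda_w}F(\eta)$.

#### 3.2.1 Concavity in the allocation

**Lemma 3.1.** *$\Phi$ is concave, and $\partial_i\Phi(w)=\int\mathbb E_{\Lambda_w}h_{1,\sigma^2}(x;\eta)\,P_i(dx)\in[0,C]$.*

*Proof.* The derivative formula is (P2). Put $R=(\sigma^2I+A(\eta))^{-1}$ and
$$k(x,y)=\frac{x^\top Ry}{\sqrt{(1+x^\top Rx)(1+y^\top Ry)}}.$$
The determinant lemma gives
$$F(\eta+x+y)-F(\eta+x)-F(\eta+y)+F(\eta)=\log(1-k(x,y)^2)=-\sum_{l\ge1}\frac{k(x,y)^{2l}}{l}.$$
The kernel $k$ is positive semidefinite, and by the Schur product theorem so are its powers. Applying (P2) twice shows that $\partial_{ij}\Phi$ is the expected integral of the last display against $P_i\otimes P_j$. Hence the Hessian is negative semidefinite. ∎

**Lemma 3.2.** *Let $\eta\sim\mathrm{Poi}(\nu)$ on the unit ball, $R=(\lambda I+uA(\eta))^{-1}$ and $\Sigma=u\,\mathbb EA(\eta)$. For $\|x\|\le1$,*
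$$\int\mathbb E\,|h_{u,\lambda}(x;\eta+y)-h_{u,\lambda}(x;\eta)|\,\nu(dy)\le\mathbb E\,x^\top R\Sigma Rx\le\frac{(1+u/\lambda)^2}{\lambda}.$$
*In particular, $w_i|\partial_{ii}\Phi(w)|\le C$.*

*Proof.* By the Sherman–Morrison formula, adding $y$ decreases $x^\top Rx$ by at most $u(x^\top Ry)^2$. This gives the first inequality. Adding $y$ also replaces $Ry$ by $Ry/(1+uy^\top Ry)$. So (P1) gives
$$\frac1\lambda\ge\mathbb E\,x^\top R\,uA(\eta)\,Rx=\int\mathbb E\frac{u(x^\top Ry)^2}{(1+uy^\top Ry)^2}\,\nu(dy)\ge\frac{\mathbb E\,x^\top R\Sigma Rx}{(1+u/\lambda)^2}.$$
For the last claim, take $u=1$, $\lambda=\sigma^2$ and $\nu=\Lambda_w\ge w_iP_i$. ∎

#### 3.2.2 Sufficiency of fixed allocations

**Lemma 3.3.** *If $K\le T$, every policy satisfies*
$$|\mathbb EF(S_T)-\mathbb E\Phi(n_T)|\le\Delta:=C\sqrt{KT\log(2T/K)}.$$

*Proof.* Generate an infinite sequence of draws from each source in advance. For $n\in\mathbb Z_+^K$, let $F_n$ be the value of the multiset formed by the first $n_i$ draws of each source $i$. Then $F(S_T)=F_{n_T}$.

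Fix $n$ with sum $T$. Replacing each $n_i$ by an independent $\mathrm{Poi}(n_i)$ variable shows that
$$|\mathbb EF_n-\Phi(n)|\le C\sum_i\sqrt{n_i}\le C\sqrt{KT}.$$
By bounded differences, $F_n-\mathbb EF_n$ is sub-Gaussian with variance proxy $CT$. There are at most $(2eT/K)^K$ such vectors $n$, so the sub-Gaussian maximal inequality finishes the proof. ∎

#### 3.2.3 Failure of greedy selection

**Proposition 3.4.** *For arbitrarily large $N$ there are two sources and two budgets $T_1,T_2=\Theta(N)$ with the following property. Every policy that does not depend on the budget has regret $\Omega(N)$ at one of them, even if it knows the sources.*

*Proof.* Let $P_1$ be uniform on $N$ basis vectors. Let $P_2$ return a draw from $P_1$ with probability $1/2$, one of $N^2$ other basis vectors uniformly with probability $1/4$, and zero otherwise. For $w_1+w_2=O(N)$,
$$\Phi(w)=N\varphi(s)+\varphi'(0)w_2/4+O(1),\qquad s=(w_1+w_2/2)/N.$$
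Moving budget from source 2 to source 1 changes the two main terms at rate $\varphi'(s)/2-\varphi'(0)/4$.

Choose $s_1<s_2$ with $\varphi'(s_1)=\frac34\varphi'(0)$ and $\varphi'(s_2)=\frac14\varphi'(0)$. The rate is at least $\varphi'(0)/8$ at budget $T_1=\lfloor s_1N\rfloor$, and at most $-\varphi'(0)/8$ at budget $T_2=\lceil2s_2N\rceil$. So each of the first $T_1$ choices costs $\varphi'(0)/8$ at one of the two budgets. By Lemma 3.3, the two regrets sum to at least $\varphi'(0)T_1/8-o(N)$. ∎

## 4 Algorithms & Main Results

If $T<2^{36}K$, every policy meets the bound of Theorem 4.1 below. Otherwise set
$$m=\Big\lfloor\tfrac1{36}\log_2\tfrac TK\Big\rfloor,\qquad L=2^{42}(1+\sigma^2)m,\qquad H=2^{8m},\qquad\gamma=2^{-17m}.$$

**Extrapolation rule:** Given a factor $r\ge1$, define the nodes
$$u_k=r(1+k/m)\quad(0\le k\le m),\qquad\omega_j=\sqrt{Lr}\,(1+j/m),\quad\lambda_j=\omega_j^2\quad(1\le j\le m).$$
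Let $\Gamma$ be the rational function determined by
$$\Gamma(-z^2)=\frac12\prod_{j}\frac{\omega_j+z}{\omega_j-z}+\frac12\prod_j\frac{\omega_j-z}{\omega_j+z}.$$
The coefficients are
$$a_k=\prod_{l\ne k}\frac{1-u_l}{u_k-u_l},\qquad b_j=\frac{2\lambda_j}{(\lambda_j-\sigma^2)\,\Gamma(-\sigma^2)}\prod_{l\ne j}\frac{\omega_l+\omega_j}{\omega_l-\omega_j}.$$

> **Algorithm 1: Conditional gradient with extrapolated gains.**
>
> For rounds $t=1,\dots,T$:
>
> 1. Compute the extrapolation rule for $r=T/t$.
> 2. Let $S_{t,k}$ consist of the points from rounds before $t$ whose mark is at most $m/(m+k)$. Define
> $$\hat g_t(x)=\sum_{k,j}a_kb_j\,h_{u_k,\lambda_j}(x;S_{t,k}).$$
> 3. Obtain $I_t$ from the bandit oracle. Take $\mathrm{Poi}(1)$ draws from $P_{I_t}$, and give each an independent uniform mark in $[0,1]$.
> 4. If some mark in this round is at most $1/2$, call the point with the smallest mark the *probe* $X_t$, and set $Y_t=\hat g_t(X_t)$. Otherwise set $Y_t=0$.
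> 5. Give the oracle a random bit with mean $(1+\gamma Y_t)/2$.
>
> Stop as soon as $T$ points have been drawn. Spend any leftover budget arbitrarily.

Each $h_{u,\lambda}$ is computable from a Gram matrix, so the algorithm needs only inner products and polynomially many arithmetic operations.

**Theorem 4.1 (Main Theorem).** *For all $d,K,T$ and all sources, Algorithm 1 has regret at most $CT/\log(2+T/K)$.*

**Theorem 4.2.** *For all $K\ge2$ and $T\ge1$ there is a dimension in which every policy has regret at least $cT/\log(2+T/K)$ on some collection of sources.*

We analyze the version of Algorithm 1 that completes all $T$ rounds. Stopping early loses at most $C\,\mathbb E(\mathrm{Poi}(T)-T)_+\le C\sqrt T$. In this analysis $n_t$ counts the *rounds* up to $t$ given to each source, and
$$w_t=\frac Tt\,n_{t-1},\qquad g_t=\nabla\Phi(w_t).$$
Let $w^*$ maximize $\Phi$ over nonnegative vectors with sum $T$. The proof of Theorem 4.1 rests on three lemmas, which are proved afterwards.

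**Lemma 4.3 (Conditional gradient).** *For every sequence $I_1,\dots,I_T$,*
$$\Phi(w^*)-\Phi(n_T)\le\sum_{t=1}^T\big(\langle g_t,w^*/T\rangle-g_{t,I_t}\big)+C\sqrt{KT}.$$

**Lemma 4.4 (Extrapolation).** *Let $\Lambda$ be a finite measure on the unit ball, let $\|x\|\le1$, and put $G(u,\lambda)=\mathbb E_{\Lambda/u}h_{u,\lambda}(x;\eta)$. For every $r\ge1$ we have $\sum_{k,j}|a_kb_j|\le H$ and*
$$\Big|G(1,\sigma^2)-\sum_{k,j}a_kb_jG(u_k,\lambda_j)\Big|\le Ce^{-c\sqrt{m/r}}+14\cdot2^{-m}.$$

In particular $|\gamma Y_t|\le\gamma H\le1/2$, so step 5 is well defined.

The *transcript* $\tau_t$ lists the arms and bits of the first $t$ rounds. Let $\eta_t$ be the collection of triples (round, point, mark) drawn in those rounds. Had the arms been fixed in advance, $\eta_t$ would be a Poisson process with intensity
$$\nu_t=\sum_{s\le t}\delta_s\otimes P_{I_s}\otimes\mathrm{Unif}[0,1].$$

**Lemma 4.5 (Decoupling).** *Let $\kappa=6\gamma H$. For every transcript and every increasing function $f$ with bounded increments,*
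$$\mathbb E_{e^{-\kappa}\nu_t}f\le\mathbb E[f(\eta_t)\mid\tau_t]\le\mathbb E_{e^{\kappa}\nu_t}f.$$

*Proof of Theorem 4.1.* Fix $\tau_{t-1}$ and $x$, and define $G$ with $\Lambda=\Lambda_{w_t}$. We have $m/(m+k)=r/u_k$ and $w_t=rn_{t-1}$. So under $\mathrm{Poi}(\nu_{t-1})$, the multiset $S_{t,k}$ has law $\mathrm{Poi}(\Lambda/u_k)$, and $h_{u_k,\lambda_j}(x;S_{t,k})$ has mean $G(u_k,\lambda_j)$.

Multiply the intensity by $e^\theta$. By (P2) and Lemma 3.2, the derivative of this mean in $\theta$ has absolute value at most $4/\lambda_j\le1$. Since $-h$ is increasing, Lemma 4.5 gives
$$\big|\mathbb E[h_{u_k,\lambda_j}(x;S_{t,k})\mid\tau_{t-1}]-G(u_k,\lambda_j)\big|\le\kappa.$$

Let $\bar g_{t,i}=\int\mathbb E[\hat g_t(x)\mid\tau_{t-1}]\,P_i(dx)$. Note that $H\kappa=6\cdot2^{-m}$. Lemmas 3.1 and 4.4 therefore give, for every $i$,
$$|\bar g_{t,i}-g_{t,i}|\le\varepsilon_t:=Ce^{-c\sqrt{mt/T}}+20\cdot2^{-m}.$$
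Comparison with an integral shows that $\sum_t\varepsilon_t\le CT/m$.

A round has a probe with probability $p_0=1-e^{-1/2}$. Given $I_t=i$, the probe has law $P_i$ and is independent of the past. Thus the bit for arm $i$ has mean $(1+\gamma p_0\bar g_{t,i})/2$ given $\tau_{t-1}$. Averaging (2.1) with the weights $w_i^*/T$ gives
$$\mathbb E\sum_t\big(\langle g_t,w^*/T\rangle-g_{t,I_t}\big)\le\frac{C\sqrt{KT}}{\gamma}+2\sum_t\varepsilon_t\le\frac{CT}m,$$
where we used $\sqrt{K/T}\le2^{-18m}$. By Lemma 4.3, $\mathbb E\Phi(n_T)\ge\Phi(w^*)-CT/m$.

Applied to $F$, Lemma 4.5 shows that the data collected have conditional expected value at least $\Phi(e^{-\kappa}n_T)\ge\Phi(n_T)-C\kappa T$. By Lemma 3.3, $\mathrm{OPT}\le\Phi(w^*)+\Delta$. The terms $\kappa T$, $\Delta$ and $\sqrt T$ are all $O(T/m)$, and the theorem follows. ∎

*Proof of Lemma 4.3.* Let $V_t=t\,\Phi(Tn_t/t)$ and $V_0=0$. For $t\ge2$ we have $Tn_{t-1}/(t-1)=w_t+w_t/(t-1)$, so concavity gives
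$$V_{t-1}\le(t-1)\Phi(w_t)+\langle g_t,w_t\rangle.$$
This also holds for $t=1$, where $w_1=0$.

Write $i=I_t$. Then $Tn_t/t=w_t+(T/t)e_i$, and
$$V_t\ge t\,\Phi(w_t)+Tg_{t,i}-\frac{CT}{1+n_{t-1,i}}.$$
When $n_{t-1,i}\ge1$, this follows from Taylor's theorem, because $|\partial_{ii}\Phi|\le C/w_{t,i}$ along the step by Lemma 3.2. When $n_{t-1,i}=0$, it follows from monotonicity and $g_{t,i}\le C$.

Subtract the two displays, and use concavity in the form $\Phi(w_t)-\langle g_t,w_t\rangle\ge\Phi(w^*)-\langle g_t,w^*\rangle$. This gives
$$V_t-V_{t-1}\ge\Phi(w^*)-\langle g_t,w^*\rangle+Tg_{t,I_t}-\frac{CT}{1+n_{t-1,I_t}}.$$
Sum over $t$ and divide by $T$. Finally, $\sum_t(1+n_{t-1,I_t})^{-1}\le2\sum_i\sqrt{n_{T,i}}\le2\sqrt{KT}$. ∎

*Proof of Lemma 4.5.* Each $Y_s$ is a deterministic function of $\eta_t$. We first show that adding one triple, with point $y$ and round $s_0$, changes $(Y_1,\dots,Y_t)$ by at most $3H$ in $\ell_1$ norm.

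Rounds before $s_0$ are unaffected, and $Y_{s_0}$ changes by at most $2H$. Later rounds keep their probes. Fix $(k,j)$ such that the new mark is at most $m/(m+k)$, since the other terms do not change. The ratio $\theta=\lambda_j/u_k\ge1$ is the same in every round. Computed before the addition, let
$$D_s=A(S_{s,k}),\qquad\ell_s=X_s^\top(\theta I+D_s)^{-1}X_s.$$
Let $\ell_s'\le\ell_s$ be the value after the addition. In a round $s>s_0$ with a probe, $h_{u_k,\lambda_j}(X_s;S_{s,k})$ decreases by
$$\log\frac{u_k+\ell_s}{u_k+\ell_s'}\le\log\frac{1+\ell_s}{1+\ell_s'}=\psi(D_s)-\psi(D_s+X_sX_s^\top),$$
where $\psi(D)=\log(1+y^\top(\theta I+D)^{-1}y)$. The inequality uses $u_k\ge1$. The equality comes from adding $yy^\top$ and $X_sX_s^\top$ to $\theta I+D_s$ in either order and comparing log-determinants.

A probe has mark at most $1/2\le m/(m+k)$, so $D_{s+1}\succeq D_s+X_sX_s^\top$. The decrease is therefore at most $\psi(D_s)-\psi(D_{s+1})$. These differences are nonnegative and telescope to at most $\psi(0)\le1$.

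The coefficients $a_kb_j$ vary with the round. However, (4.2) and (4.3) below bound them by numbers that do not depend on $r$ and that sum to at most $H$. So the later rounds contribute at most $H$ in total, which proves the bound $3H$.

Now fix $\tau_t$, and let $W(\eta)=\prod_{s\le t}(1\pm\gamma Y_s(\eta))/2$ be the probability of its bits. The oracle's probabilities depend only on the transcript. By Bayes' rule, the law of $\eta_t$ given $\tau_t$ has density proportional to $W$ with respect to $\mathrm{Poi}(\nu_t)$. Since $|\gamma Y_s|\le1/2$, adding a triple changes $\log W$ by at most $2\gamma\cdot3H=\kappa$.

With respect to $\mathrm{Poi}(e^{-\kappa}\nu_t)$, the conditional law has density proportional to $W(\eta)e^{\kappa|\eta|}$, which is increasing. With respect to $\mathrm{Poi}(e^{\kappa}\nu_t)$, it has density proportional to $W(\eta)e^{-\kappa|\eta|}$, which is decreasing. Both inequalities follow from (P4). ∎

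### 4.1 Extrapolating the information gain

This section proves Lemma 4.4. Under $\mathrm{Poi}(\Lambda/u)$, the matrix $uA(\eta)$ has the same mean $\Sigma=\int yy^\top\Lambda(dy)$ for every $u$. Only its fluctuations depend on $u$, and a large regularizer controls them.

**Lemma 4.6.** *Let $U\ge1$ and $\lambda\ge2^{41}mU$. There is a polynomial $p$ of degree at most $m$ such that $|G(u,\lambda)-p(u)|\le7\cdot2^{-9m}$ for all $u\in(0,U]$.*

*Proof.* Put
$$\Sigma_\lambda=\lambda I+\Sigma,\qquad v=\Sigma_\lambda^{-1/2}x,\qquad Z=\Sigma_\lambda^{-1/2}(uA(\eta)-\Sigma)\Sigma_\lambda^{-1/2}.$$
Let $\mu$ be the spectral measure of $Z$ at $v$, so that $\int f\,d\mu=v^\top f(Z)v$. It is supported on $(-1,\infty)$ and has mass $\|v\|^2\le1/4$. We have $G(u,\lambda)=\mathbb E\log(1+q)$, where
$$q=x^\top Rx=\int\frac{\mu(dz)}{1+z}\le\frac14,\qquad R=(\lambda I+uA(\eta))^{-1}.$$
The operator norm of $Z$ can grow with the dimension, so we work with $\mu$ instead.

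*Step 1: $\mu$ is concentrated near zero.* Let $\rho=u/\lambda$ and $\nu=\Lambda/u$. Write $Z=\int M\,d(\eta-\nu)$ with $M(y)=u\Sigma_\lambda^{-1/2}yy^\top\Sigma_\lambda^{-1/2}$. Then $\|M(y)\|\le\rho$ and $\int M^2\,d\nu\preceq\rho I$.

Applied entrywise, (P3) expresses $\mathbb EZ^{2m}v$ as a sum over partitions $\pi$ of $[2m]$ without singletons. The term for $\pi$ is an integral of a product of $2m$ factors $M(\cdot)$ applied to $v$, with one integration variable for each block.

We bound each term by the argument of Buchholz [Buc01]. Apply the factors one at a time. Regard the partial product as a vector-valued $L^2$ function of the variables whose blocks have been started but not finished.

- The first factor of a block introduces its variable and multiplies the norm by at most $\sqrt\rho$.
- A middle factor multiplies the norm by at most $\rho$.
- The last factor, followed by integration over its variable, is the adjoint of the first operation. It multiplies the norm by at most $\sqrt\rho$.

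So the term for $\pi$ has norm at most $\rho^i\|v\|$, where $i=2m-|\pi|\ge m$. At most $\binom{2m}i(2m)^i$ partitions have a given $i$: choose the elements that are not the minimum of their block, and then choose their minima. Since $2m\rho\le1$, we get $\mathbb E\int z^{2m}d\mu\le(8m\rho)^m$. With $\zeta=2^{-10}$, this gives
$$E_1:=\int(z/\zeta)^{2m}\,d\mu,\qquad\mathbb EE_1\le2^{-18m}.$$

*Step 2: the pole at $-1$ contributes little.* By Lemma 3.2,
$$\mathbb E\int(1+z)^{-2}d\mu=\mathbb E\,x^\top R\Sigma_\lambda Rx\le5/\lambda\le1.$$
Since $\mu(|z|>\zeta)\le E_1$, the Cauchy–Schwarz inequality gives
$$E_2:=\int_{|z|>\zeta}\frac{d\mu}{1+z},\qquad\mathbb EE_2\le2^{-9m}.$$

*Step 3: truncation.* For $l\ge1$, write $q^l=\int\prod_{i\le l}(1+z_i)^{-1}d\mu^{\otimes l}$. Let $\Pi_l$ be the Taylor polynomial of the integrand of total degree $m$. The Taylor series has at most $2^{j+l-1}$ monomials of degree $j$, each with coefficient $\pm1$.

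Let $z_*=\max_i|z_i|$. If $z_*\le\zeta$, the truncation error is at most $2^l(2\zeta)^m$. If $z_*>\zeta$, then $|\Pi_l|\le2^l(z_*/\zeta)^{2m}$. A union bound over the coordinate that exceeds $\zeta$ gives
$$\Big|q^l-\int\Pi_l\,d\mu^{\otimes l}\Big|\le2^{-l}2^{-9m}+l\,4^{1-l}E_2+l\,2^l4^{1-l}E_1.\tag{4.1}$$

The integral of $\Pi_l$ is a fixed linear combination of products $\prod_iv^\top Z^{j_i}v$ with $j=\sum_ij_i\le m$. In the expansion (P3) of such a product, the term for $\pi$ is $u^{j-|\pi|}$ times a number that does not depend on $u$. Hence $p_l(u)=\mathbb E\int\Pi_l\,d\mu^{\otimes l}$ is a polynomial of degree at most $m$.

Set $p=\sum_{l\ge1}(-1)^{l-1}p_l/l$. By (4.1) this series converges pointwise on $(0,U]$, so its sum is also a polynomial of degree at most $m$. Comparing with the series for $\log(1+q)$ gives
$$|G(u,\lambda)-p(u)|\le2^{-9m}+\tfrac43\mathbb EE_2+4\,\mathbb EE_1\le7\cdot2^{-9m}.\qquad∎$$

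*Proof of Lemma 4.4.* We extrapolate first in $u$ and then in $\lambda$.

*The weight.* The $a_k$ are the Lagrange coefficients for evaluation at $1$. Since $|1-u_l|\le2r$,
$$|a_k|\le\frac{(2m)^m}{k!\,(m-k)!}.\tag{4.2}$$
These bounds sum to $(4m)^m/m!\le11^m$. Lemma 4.6 with $U=2r$ then gives, for each $j$,
$$\Big|G(1,\lambda_j)-\sum_ka_kG(u_k,\lambda_j)\Big|\le14\cdot11^m\,2^{-9m}.$$

*The regularizer.* The function $\Gamma$ is bounded at infinity. Its only poles are simple ones at the points $-\lambda_j$, with residues $2\lambda_j\prod_{l\ne j}\frac{\omega_l+\omega_j}{\omega_l-\omega_j}$. Partial fractions give
$$\frac{1-\Gamma(s)/\Gamma(-\sigma^2)}{\sigma^2+s}=\sum_j\frac{b_j}{\lambda_j+s}.$$
For $s\ge0$ the variable $z$ is imaginary, so $|\Gamma(s)|\le1$. Using $\frac{1+a}{1-a}\ge e^{2a}$ for $0\le a<1$, we also have
$$\Gamma(-\sigma^2)\ge\max\big\{1,\tfrac12e^{\sigma m/\sqrt{Lr}}\big\}.$$
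Consequently
$$\sup_{s\ge0}\Big|\frac1{\sigma^2+s}-\sum_j\frac{b_j}{\lambda_j+s}\Big|\le Ce^{-c\sqrt{m/r}}.$$

By the Sherman–Morrison formula,
$$h_{1,\lambda}(x;\eta)=\int_0^1x^\top(\lambda I+A(\eta)+\theta xx^\top)^{-1}x\,d\theta.$$
The spectral theorem thus gives $G(1,\lambda)=\int(\lambda+s)^{-1}\xi(ds)$, for a measure $\xi$ on $[0,\infty)$ of mass at most $1$ that does not depend on $\lambda$. Therefore
$$\Big|G(1,\sigma^2)-\sum_jb_jG(1,\lambda_j)\Big|\le Ce^{-c\sqrt{m/r}}.$$

*Combining the two steps.* Since $\lambda_j\ge2\sigma^2$,
$$|b_j|\le\frac{4(4m)^{m-1}}{(j-1)!\,(m-j)!}.\tag{4.3}$$
These bounds sum to at most $(8e)^m\le22^m$. The products of the bounds (4.2) and (4.3) therefore sum to at most $242^m\le H$. The errors from the first step contribute at most $14\cdot242^m2^{-9m}\le14\cdot2^{-m}$. ∎

### 4.2 The lower bound

The hard instances use two populations of basis vectors. One keeps producing new directions and the other is quickly exhausted, but small samples cannot tell them apart. Two sources mix these populations in opposite proportions, so an early mistake cannot be repaired later.

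**Lemma 4.7.** *Let $b\ge2$, let $\ell\ge1$ be an integer, and put $B=b+4(b-1)\ell^2$. There are probability measures $\mu_+,\mu_-$ on $[1,B]$ with equal moments up to order $\ell$, such that $\mu_+(\{1\})\ge3/4$ and $\mu_-([b,B])=1$.*

*Proof.* Let $z_0<\dots<z_\ell$ be the extremal points of the degree-$\ell$ Chebyshev polynomial of $[b,B]$. Let $c_i$ be their Lagrange coefficients for evaluation at $1$. The $c_i$ sum to $1$ and alternate in sign. Interpolating the Chebyshev polynomial itself gives
$$\sum_i|c_i|=\cosh\big(\ell\operatorname{arcosh}(1+1/(2\ell^2))\big)\le\cosh1.$$
So the positive coefficients have total mass $p\le4/3$. Take
$$\mu_-=\frac1p\sum_{c_i>0}c_i\delta_{z_i},\qquad\mu_+=\frac1p\Big(\delta_1+\sum_{c_i<0}|c_i|\delta_{z_i}\Big).\qquad∎$$

*Proof of Theorem 4.2.* Suppose first that $T/K$ is bounded by a constant. Let one source, chosen at random, be uniform on a very large set of basis vectors, and let the others return zero. Any policy wastes at least $\min(K,T)/4$ draws in expectation. So the regret is $\Omega(T)$.

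Now let $T/K$ be large. Put $J=\lfloor K/2\rfloor$, $N=\lfloor T/J\rfloor$ and $\ell=\lceil2\log_2N\rceil$. Below, $o(1)$ refers to $N\to\infty$. Fix $b\ge2$ with $\varphi'(b/3)\le\varphi'(2/3)/2$, and apply Lemma 4.7.

*The instance.* Let $\pi_\pm$ be the measure $\mu_\pm(dz)/z$, completed to a probability measure by an atom at $0$. Both measures have mean $1$ and variance at most $B$, and their first $\ell$ moments agree.

A *population of type $\pm$* lives on $N$ basis vectors of its own. It gives them i.i.d. weights $z_1,\dots,z_N\sim\pi_\pm$ and probabilities $z_i/Z$, where $Z=\sum_iz_i$. If $Z=0$, it is uniform.

Form $J$ independent groups. Group $g$ has two independently drawn populations $Q_{g,1},Q_{g,2}$, one of each type, in random order. Its two sources are $\frac23Q_{g,j}+\frac13Q_{g,3-j}$ for $j=1,2$. The source that favors type $+$ is *good*, and the other is *bad*. If $K$ is odd, the last source returns zero.

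*Small samples do not reveal the type.* Let $a=\ell/(11B)$ and $k_0=\lfloor aN/2\rfloor=\Theta(N/\log N)$. Expand the Poisson probabilities in powers of $z$. Since the first $\ell$ moments agree, the two mixtures $\int\mathrm{Poi}(az)\,\pi_\pm(dz)$ are within total variation distance
$$\sum_{i>\ell}\frac{(2aB)^i}{i!}\le2^{-\ell}\le N^{-2}.$$
The vectors of $N$ such counts are therefore within distance $1/N$.

Listing the counted items in random order gives i.i.d. draws from the population. Their number has mean $aN$ and variance at most $aN(1+aB)$, so it is at least $k_0$ with probability $1-o(1)$. Hence the laws of $k_0$ draws from the two types are within distance $o(1)$.

Consider the policy's first $k_0$ choices within group $g$, or all of them if there are fewer. This list is a function of $k_0$ draws from each of the two populations and of randomness independent of the group. So its law changes by $o(1)$ when the types are swapped. The list is either shorter than $k_0$ or names some source at least $k_0/2$ times.

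Let $n_g^+$ and $n_g^-$ be the final numbers of draws from the good and bad source. It follows that the event
$$\mathcal E_g=\{n_g^++n_g^-<k_0\}\cup\{n_g^-\ge k_0/2\}$$
has probability at least $1/2-o(1)$.

*The value of an allocation.* Let $\phi_\pm(s)=\int\varphi(sz)\,\pi_\pm(dz)$. A population sampled with intensity $sN$ contributes $D(s)=\sum_i\varphi(sNz_i/Z)$ to $\Phi$. By Jensen's inequality, $D(s)\le N\sqrt s/\sigma$. Concavity and $\varphi(0)=0$ give $|\varphi(\theta z)-\varphi(z)|\le|\theta-1|\varphi(z)$. Therefore
$$\Big|D(s)-\sum_i\varphi(sz_i)\Big|\le|Z-N|\sqrt s/\sigma.$$
This bound also holds for the uniform population used when $Z=0$.

Let $\epsilon$ be the Kolmogorov distance between $\pi_\pm$ and the empirical law of the weights. The Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr(\epsilon>t)\le2e^{-2Nt^2}$, gives $\mathbb E\epsilon^2\le1/N$. Integration by parts gives
$$\Big|\sum_i\varphi(sz_i)-N\phi_\pm(s)\Big|\le N\epsilon\sqrt{sB}/\sigma.$$
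Thus $|D(s)-N\phi_\pm(s)|\le\chi\sqrt s$ for all $s$ simultaneously, where $\chi$ is a random variable with $\mathbb E\chi^2\le CNB$.

In any allocation of at most $T$ draws, the values of $s$ over the $2J$ populations sum to at most $2J$. By Cauchy–Schwarz, there is a random variable $\Xi$ with $\mathbb E\Xi\le CJ\sqrt{NB}$ such that every such allocation $n$ satisfies
$$\Big|\Phi(n)-\sum_gf(n_g^+,n_g^-)\Big|\le\Xi,\qquad f(p,q)=N\phi_+\Big(\frac{2p+q}{3N}\Big)+N\phi_-\Big(\frac{p+2q}{3N}\Big).$$

*The cost of a mistake.* We have $\phi_\pm'(s)=\int\varphi'(sz)\,\mu_\pm(dz)$. Set $\alpha_+=\phi_+'(2/3)$ and $\alpha_-=\phi_-'(1/3)$. Lemma 4.7 and the choice of $b$ give $\alpha_+-\alpha_-\ge\varphi'(2/3)/4$. Moreover, $\phi_+''\le\frac34\varphi''\le-c$ on $[0,2/3]$.

Compare the concave function $f$ with its tangent plane at $(N,0)$. With $\alpha=(2\alpha_++\alpha_-)/3$,
$$f(p,q)\le f(N,0)+\alpha(p+q-N)-\frac{\alpha_+-\alpha_-}3\,q-cN\,\mathbf 1[p+q\le N/2].$$
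The last term appears because $p+q\le N/2$ makes the argument of $\phi_+$ at most $1/3$. On $\mathcal E_g$, the last two terms subtract at least $ck_0$. Summed over the groups, the terms $\alpha(p+q-N)$ contribute at most $\alpha(T-JN)\le CJ$.

A policy that knows the sources can draw $N$ times from every good source. By Lemma 3.3, the regret averaged over the random instance is therefore at least
$$cJk_0-CJ-2\,\mathbb E\Xi-2\Delta\ge J\Big(\frac{cN}{\log N}-C\sqrt N\log N\Big).$$
For large $N$ this is $\Omega(T/\log(T/K))$, and some instance attains the average. ∎

## References

- [AB10] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.
- [BC12] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.
- [BEG13] S. Bubeck, D. Ernst and A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *JMLR*, 2013.
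- [BEZ94] P. Borwein, T. Erdélyi and J. Zhang. Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces. *J. London Math. Soc.*, 1994.
- [BP17] Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*, 2017.
- [Buc01] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.
- [DRY11] S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*, 2011.
- [GK97] H.-O. Georgii and T. Küneth. Stochastic comparison of point random fields. *J. Appl. Probab.*, 1997.
- [GK11] D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011.
- [GLM+10] A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.
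- [HKSV19] E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- [JH20] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*, 2020.
- [KSG08] A. Krause, A. Singh and C. Guestrin. Near-optimal sensor placements in Gaussian processes. *JMLR*, 2008.
- [KV17] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
- [LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- [NR18] S. Neel and A. Roth. Mitigating bias in adaptive data gathering via differential privacy. *ICML*, 2018.
- [OSW16] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- [RVZ17] A. Raghunathan, G. Valiant and J. Zou. Estimating the unseen from multiple populations. *ICML*, 2017.
- [SG08] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
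- [SW87] M. Shewry and H. Wynn. Maximum entropy sampling. *J. Appl. Statist.*, 1987.
- [WJ22] A. Wagenmaker and K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*, 2022.
- [WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
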